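\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\popt}{\mathfrak{p}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\large\sc Multilevel Monte Carlo in Nonsmooth Convex Programming: Soft Cuts, Polynomial Time and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) reduces the sampling cost of Sample Average Approximation (SAA), but its negative weights turn a convex program into a nonconvex one. We ask whether the saving survives when the work of optimization is also counted. The levels are assumed to be close in function value only, so their subgradients may stay far apart and multilevel gradient methods do not apply. We first show that minimizing the multilevel objective can require exponentially many evaluations. We then give a polynomial-time method that keeps the full multilevel saving. It evaluates each scenario at a single point and reads only subgradients. When two levels disagree, it converts the disagreement into a soft cutting plane, and a volumetric potential pays for the resulting bias. In dimension $d$, with variance rate $\beta\geq1$, it reaches accuracy $\epsilon$ at simulation cost $d^{1/\beta}\epsilon^{-2}$ up to logarithms. For every $\beta>0$, its cost is optimal up to logarithms even among methods with unlimited computation. We also bound the root-mean-squared error of the optimal value and the optimal gap, and apply the results to Conditional Value-at-Risk, nested expectations and inexact recourse.
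\end{abstract}

\section{Introduction}
Consider the stochastic program
\begin{equation}\label{eq:problem}
\popt:=\min_{x\in\X}\big\{F(x):=\E[f(x,\zeta)]\big\},
\end{equation}
where $\X\subset\R^d$ is compact and convex, and $f(\cdot,\zeta)$ is convex but possibly nonsmooth. Sample Average Approximation (SAA) replaces the expectation by an empirical mean \cite{kleywegt}. The sampled problem is again convex, so it is reasonable to measure the complexity of SAA by its sample size.

Often $\zeta$ is available only through approximations $\zeta_0,\zeta_1,\dots$ of increasing cost. For this setting, Sinha and Chakrabarty \cite{sinha} combined SAA with Multilevel Monte Carlo (MLMC) \cite{heinrich,giles08} and proposed to solve
\begin{equation}\label{eq:mlsaa}
\min_{x\in\X}\Big\{F_L(x):=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{j=1}^{N_\ell}\big(f(x,\zeta_\ell^{\ell,j})-f(x,\zeta_{\ell-1}^{\ell,j})\big)\Big\},
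\end{equation}
where $f(\cdot,\zeta_{-1})\equiv0$ and samples with different superscripts are independent. Suppose that level $\ell$ has cost $1/h_\ell$, bias $\Oh(h_\ell^\alpha)$ and mean square increment $\Oh(h_\ell^\beta)$. For $\beta>1$, and under exponential moment conditions, they bound the sampling cost of an $\epsilon$-optimal solution by $\Oh(d\epsilon^{-2}\log(\epsilon^{-1}))$. This removes the factor $\epsilon^{-1/\alpha}$ paid by a single level. Their analysis needs no convexity, but it concerns a global minimizer of $F_L$. Even for convex $f$, the function $F_L$ is only a difference of convex functions. We are thus led to the following question.
\begin{quote}
\emph{For a convex program, can the sampling cost of MLMC-SAA be attained by a method that also runs in polynomial time?}
\end{quote}

The methods known to us do not achieve this. Multilevel stochastic approximation and multilevel gradient methods \cite{frikha,dereich,hu24,paing} require the \emph{gradients} of consecutive levels to be close. For nonsmooth costs, closeness of values does not imply this (see Section \ref{sec:nested}). Methods for Value-at-Risk and Conditional Value-at-Risk (CVaR) \cite{crepey,ganesh} impose regularity on the distribution of the loss. \c{S}en, Hu and Kuhn \cite{sen} give multilevel sample bounds for nonsmooth nested problems and point out that the minimizers may be hard to compute; their gradient method requires smooth integrands. For convex nested problems with a Lipschitz outer function, biased stochastic gradient descent costs $\Oh(\epsilon^{-4})$ \cite{hu20b}, the same power of $\epsilon$ as single-level SAA \cite{hu20a}.

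One can recover the multilevel power of $\epsilon$ by passing MLMC estimates of $F$ to a derivative-free method, but at a high price in the dimension. The method of \cite{belloni} needs values of accuracy $\epsilon/d$, so each of its many evaluations already costs at least $d^2\epsilon^{-2}$. Moreover, $d^2\epsilon^{-2}$ is a lower bound for methods that see only independent noisy values \cite{shamir}.

We answer the question affirmatively. The contributions are as follows.
\begin{itemize}
\item[\textbf{(1)}] In Section \ref{sec:saa}, we show that for a convex program, solving \eqref{eq:mlsaa} to within a fixed fraction of its own statistical error can require $e^{\Omega(d)}$ evaluations.
\item[\textbf{(2)}] In Section \ref{sec:method}, we give a polynomial-time method whose simulation cost, counting every evaluation, is up to logarithms
\[
\epsilon^{-2}\min\{\epsilon^{-1/\alpha},\,d^{1/\beta}\}\quad(\beta\geq1),\qquad
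\epsilon^{-2}\min\{\epsilon^{-1/\alpha},\,d\,\epsilon^{-(1-\beta)/\alpha}\}\quad(\beta<1).
\]
This is our main result, Theorem \ref{thm:complexity}. The arithmetic per sample is polynomial in $d$ and $\log(\epsilon^{-1})$. The levels are coupled only through their values, and yet the method never reads a value. A standard testing argument shows that unlimited computation would save at most logarithmic factors.
\item[\textbf{(3)}] In Section \ref{sec:rmse}, we estimate the optimal value and the optimal gap with root-mean-squared error (RMSE) $\Oh(\epsilon)$ at the same cost.
\end{itemize}

Several ingredients are borrowed. Levels are drawn at random as in \cite{rhee}. Adding the log-determinant of a Hessian to a potential is Vaidya's idea \cite{vaidya}; see also \cite{lee}. It was used with follow-the-regularized-leader in \cite{jezequel}, and our local-norm estimates are of the kind used in \cite{abernethy}. Ending the refinement of a scenario early is reminiscent of selective refinement \cite{elfverson}. To our knowledge, the new points are a telescoping sum in which every term is convex (Lemma \ref{lem:telescope}), and the use of random soft cuts to pay for its bias.

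Section \ref{sec:prelim} contains the assumptions and the properties of the potential. Section \ref{sec:illustration} works out three applications.

\section{Assumptions and Preliminaries}\label{sec:prelim}
Fix an integer $m\geq2$ and let $h_\ell=m^{-\ell}$. The variables $\zeta_0,\zeta_1,\dots$ are defined on one probability space, and $\mu_\ell(x):=\E[f(x,\zeta_\ell)]$. We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_2$ for the norm of $L^2(\Prob)$.

\begin{assumption}\label{as:convex}
The function $f$ is measurable and convex in $x$. There is a measurable choice of subgradients $s(x,\xi)\in\partial_xf(x,\xi)$ with $\E\norm{s(x,\zeta_\ell)}^2\leq L_f^2$ for all $x\in\X$ and $\ell\geq0$.
\end{assumption}
\begin{assumption}\label{as:bias}
$\sup_{x\in\X}|\mu_\ell(x)-F(x)|\leq c_1h_\ell^\alpha$ for all $\ell\geq0$, where $\alpha>0$.
\end{assumption}
\begin{assumption}\label{as:var}
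$\sup_{x\in\X}\E|f(x,\zeta_\ell)-f(x,\zeta_{\ell-1})|^2\leq c_2h_\ell^\beta$ for all $\ell\geq0$, where $\beta>0$.
\end{assumption}

Convexity aside, these are weaker than the assumptions of \cite{sinha}, where the Lipschitz constant is deterministic and the last supremum is inside the expectation. After translating and rescaling, we assume that $0\in\X$, that $\X$ has diameter at most $1$, and that $L_f=1$. The functions $\mu_\ell$ and $F$ are then convex and $1$-Lipschitz. Summing Assumption \ref{as:var} over the levels above $\ell$ bounds the bias by $\Oh(h_\ell^{\beta/2})$, so we also assume $\alpha\geq\beta/2$. Implicit constants depend only on $c_1,c_2,\alpha,\beta,m$, and never on $d$.

\begin{definition}
A \emph{call of level $\ell$} at $x\in\X$ draws a fresh copy of $(\zeta_0,\dots,\zeta_\ell)$ and returns $f(x,\zeta_j)$ and $s(x,\zeta_j)$ for $j\leq\ell$. It costs $1/h_\ell$. The \emph{simulation cost} of a method is the expected total cost of its calls.
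\end{definition}

A call uses all the coarser versions of a scenario, whereas \eqref{eq:mlsaa} uses two. Since $\sum_{j\leq\ell}1/h_j\leq2/h_\ell$, this affects only constants. When counting arithmetic, we assume that $\X$ contains a ball of known radius $r_0$ and is given by a separation oracle. Real operations, elementary functions and queries to this oracle each count as one operation.

We will use two standard results.

\begin{lemma}[{\cite[Theorem 1]{giles15}}]\label{lem:giles}
For $x\in\X$ and $\epsilon<1/e$, MLMC estimates $F(x)$ with RMSE at most $\epsilon$ at cost $\Oh(\epsilon^{-2})$ if $\beta>1$, $\Oh(\epsilon^{-2}\log^2(\epsilon^{-1}))$ if $\beta=1$, and $\Oh(\epsilon^{-2-(1-\beta)/\alpha})$ if $\beta<1$.
\end{lemma}

\begin{lemma}[{\cite[Section 2.2]{bubeck}}]\label{lem:ellipsoid}
Let $\Phi$ be convex with oscillation at most $D$ on $\X$. The ellipsoid method (bisection if $d=1$) finds $x\in\X$ with $\Phi(x)\leq\min_\X\Phi+\delta$ in $\Oh(d^2\log(2+D/(r_0\delta)))$ steps. Each step uses $\Oh(d^2)$ operations and at most one evaluation of $\Phi$ and its gradient.
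\end{lemma}

\subsection{Soft Cuts and the Volumetric Potential}
Define
\[
\rho(y):=y\arctan y-\tfrac12\log(1+y^2),
\]
so that
\[
\rho'(y)=\arctan y,\qquad \rho''(y)=\frac1{1+y^2},\qquad 0\leq\rho(y)\leq\frac\pi2|y|.
\]
Fix $\lambda>0$. A \emph{state} consists of an affine function $\Lambda$ and a list of affine functions $y_1,\dots,y_n$, called \emph{cuts}. Write $z_i=\nabla y_i$. To a state we associate
\begin{gather*}
\phi(x):=\frac\lambda2\norm x^2+\sum_{i=1}^n\rho(y_i(x)),\qquad
A(x):=\nabla^2\phi(x)=\lambda I+\sum_{i=1}^n\frac{z_iz_i^\top}{1+y_i(x)^2},\\
\Phi(x):=\Lambda(x)+\phi(x)+\frac14\log\det\big(A(x)/\lambda\big),\qquad P:=\min_{x\in\X}\Phi(x).
\end{gather*}
For a positive definite matrix $A$, let $\norm u_A:=(u^\top Au)^{1/2}$.

\begin{lemma}\label{lem:potential}
Every state has the following properties.
\begin{enumerate}
\item[(a)] The functions $\Phi-\frac\lambda2\norm\cdot^2$ and $\Phi-\frac12\phi$ are convex.
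\item[(b)] If $r=\norm{x'-x}_{A(x)}$, then $A(x')\succeq(1+r)^{-2}A(x)$. If $r<1$, then also $A(x')\preceq(1-r)^{-2}A(x)$.
\item[(c)] On $\X$, we have $\norm{\nabla\Phi}\leq\norm{\nabla\Lambda}+\lambda+2\sum_i\norm{z_i}$ and $\norm{\nabla^2\Phi}\leq\Gamma:=\lambda+2n\sum_i\norm{z_i}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Cauchy--Binet formula, there are constants $c_J\geq0$, with $c_\emptyset=1$, such that
\begin{equation}\label{eq:binet}
\det(A(x)/\lambda)=\sum_{J\subseteq\{1,\dots,n\}}c_J\,e^{\psi_J(x)},\qquad \psi_J:=-\sum_{i\in J}\log(1+y_i^2).
\end{equation}
The function $2\rho(y)-\log(1+y^2)$ has second derivative $4y^2/(1+y^2)^2\geq0$. Hence $2\sum_{i=1}^n\rho(y_i)+\psi_J$ is convex for every $J$. A log-sum-exp of convex functions is convex, so
\[
\Psi:=2\sum_{i=1}^n\rho(y_i)+\log\det(A/\lambda)
\]
is convex. Both claims follow from $\Phi=\Lambda+\frac\lambda2\norm\cdot^2+\frac12\sum_i\rho(y_i)+\frac14\Psi$.

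(b) Let $\tau_i=(1+y_i^2)^{1/2}$. Then $|\tau_i(x')-\tau_i(x)|\leq|\ip{z_i}{x'-x}|\leq r\tau_i(x)$. Now compare $A(x')$ with $A(x)$ term by term.

(c) The first two derivatives of $\log(1+y^2)$ are bounded in absolute value by $1$ and $2$. By \eqref{eq:binet}, the gradient of $\log\det A$ is a weighted average of the $\nabla\psi_J$, so its norm is at most $\sum_i\norm{z_i}$. The Hessian is the same average of the $\nabla^2\psi_J$ plus the covariance of the $\nabla\psi_J$, so its norm is at most $(2+n)\sum_i\norm{z_i}^2$. It remains to use $|\rho'|\leq\pi/2$ and $\rho''\leq1$.
\end{proof}

\begin{definition}
A point $x\in\X$ is a \emph{$\nu$-centre} of a state if $\ip{\nabla\Phi(x)}{x'-x}\geq-\nu$ for all $x'\in\X$.
\end{definition}

The next lemma shows that a small linear term lowers $P$ only to second order, while a cut through the centre raises $P$ by a constant.

\begin{lemma}\label{lem:step}
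Let $x$ be a $\nu$-centre, and let $P'$ be the value of $P$ after the state is modified.
\begin{enumerate}
\item[(a)] If $\ip g{\cdot-x}$ is added to $\Lambda$, then $P'\geq P-\nu-\norm g^2/(2\lambda)$.
\item[(b)] Let $y=\ip z{\cdot-x}$ with $\norm z_{A(x)^{-1}}=1$, let $0\leq v\leq1/12$, and let $\chi\in\{0,1\}$. Add $vy$ to $\Lambda$ and, if $\chi=1$, append $y$ to the cuts. Then $P'\geq P-\nu-3v^2+\chi/44$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x'\in\X$. By Lemma \ref{lem:potential}(a), $\Phi(x')\geq P-\nu+\frac\lambda2\norm{x'-x}^2$, which gives (a).

For (b), put $r=\norm{x'-x}_{A(x)}$ and $\omega(r)=r-\log(1+r)$. By Lemma \ref{lem:potential}(b),
\[
\phi(x')-\phi(x)-\ip{\nabla\phi(x)}{x'-x}\geq\int_0^1\frac{(1-t)r^2}{(1+tr)^2}\,dt=\omega(r).
\]
Since $\Phi-\frac12\phi$ is convex, it follows that $\Phi(x')\geq P-\nu+\frac12\omega(r)$. Next, $|y(x')|\leq r$, and
\[
\min_{r\geq0}\Big(\frac14\omega(r)-vr\Big)=\frac14\big(4v+\log(1-4v)\big)\geq-\frac{2v^2}{1-4v}\geq-3v^2.
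\]
Therefore
\[
\Phi(x')+vy(x')\geq P-\nu-3v^2+\tfrac14\omega(r),
\]
which settles the case $\chi=0$. Appending the cut adds to $\Phi(x')$ the nonnegative amount
\[
\rho(y(x'))+\frac14\log\Big(1+\frac{z^\top A(x')^{-1}z}{1+y(x')^2}\Big).
\]
If $r\leq1/2$, then $z^\top A(x')^{-1}z\geq1/4$ by Lemma \ref{lem:potential}(b), and this amount is at least $\frac14\log\frac65>\frac1{44}$. If $r>1/2$, then $\frac14\omega(r)\geq\frac14\omega(\frac12)>\frac1{44}$.
\end{proof}

\section{Convergence and Computational Complexity}
We first show that \eqref{eq:mlsaa} cannot in general be handed to a solver. We then construct and analyse a method that avoids it.

\subsection{Multilevel Monte Carlo SAA}\label{sec:saa}
\begin{proposition}\label{prop:hard}
There is an absolute constant $c>0$ and, for each $d$, an instance satisfying Assumptions \ref{as:convex}--\ref{as:var} with $c_1=1$ and $c_2=m^\beta$, such that the following holds. Let $L\geq1$ and $N:=\min\{N_0,N_1\}\geq d$. Suppose that a randomized method reads the values and subgradients of all the sampled functions in \eqref{eq:mlsaa} at no more than $e^{cd}$ adaptively chosen points of $\X$, and returns $\hat x\in\X$. Then, with probability tending to one as $d\to\infty$,
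\[
F_L(\hat x)>\min_{x\in\X}F_L(x)+c\sqrt{d/N}.
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:B}.
\end{proof}

The instance also satisfies the stronger Lipschitz and variance conditions of \cite{sinha}. Its true objective is constant, so the difficulty is created entirely by the signed sampling.

\subsection{Multilevel Soft-Cut Method}\label{sec:method}
Fix a coarsest level $k$ and a finest level $L\geq k$. Multilevel gradient methods write the finest subgradient as $s_k+\sum_{\ell>k}(s_\ell-s_{\ell-1})$. In our setting the differences can be large, and simply clipping them gives a bias that the assumptions do not control. The following lemma damps a difference in another way. The price of doing so involves only function values.

\begin{lemma}[Convex Telescoping]\label{lem:telescope}
Let $g_\ell\leq G_\ell$ be real numbers for $k\leq\ell\leq L$, and let $a_\ell\in[0,1]$ for $k<\ell\leq L$. Put
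\[
w_\ell=\prod_{k<j<\ell}(1-a_j),\qquad Y_\ell=g_\ell-g_{\ell-1},\qquad R_\ell=\sum_{j=\ell}^L|G_j-G_{j-1}|.
\]
Then
\[
g_k+\sum_{\ell=k+1}^Lw_\ell\big[(1-a_\ell)Y_\ell+a_\ell(Y_\ell)_+\big]\leq G_L+\sum_{\ell=k+1}^Lw_\ell a_\ell R_\ell.
\]
\end{lemma}
\begin{proof}
For each $\ell>k$,
\[
w_\ell g_{\ell-1}+w_\ell\big[(1-a_\ell)Y_\ell+a_\ell(Y_\ell)_+\big]=w_{\ell+1}g_\ell+w_\ell a_\ell\max\{g_{\ell-1},g_\ell\}.
\]
Since $w_{k+1}=1$, the left-hand side of the claim equals $w_{L+1}g_L+\sum_\ell w_\ell a_\ell\max\{g_{\ell-1},g_\ell\}$. The weights in this expression are nonnegative and sum to one. Finally, $g_L\leq G_L$ and $\max\{g_{\ell-1},g_\ell\}\leq G_L+R_\ell$.
\end{proof}

We now define the method. Its parameters are a number of rounds $T$, positive numbers $\eta,\lambda,\nu$, and positive probabilities $p_k,\dots,p_L$ summing to one. Let $\eta_\ell=\eta/p_\ell$ and $\kappa=10^{-3}$. Start with $\Lambda=0$ and no cuts.

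In round $t$, compute a $\nu$-centre $x_t$ of the current state. Draw a level $\ell$ with probability $p_\ell$, and make a call of that level at $x_t$. Write $s_j=s(x_t,\zeta_j)$. If $\ell=k$, add $\eta_k\ip{s_k}{\cdot-x_t}$ to $\Lambda$. If $\ell>k$, compute, for $k<j\leq\ell$,
\begin{equation}\label{eq:damping}
u_j=s_j-s_{j-1},\quad \sigma_j=\norm{u_j}_{A(x_t)^{-1}},\quad a_j=\min\Big\{1,\frac{\eta_j\sigma_j}\kappa\Big\},\quad w_j=\prod_{k<i<j}(1-a_i),
\end{equation}
and set
\begin{equation}\label{eq:update}
y=\frac{\ip{u_\ell}{\cdot-x_t}}{\sigma_\ell},\qquad v_\ell=\kappa w_\ell a_\ell\Big(1-\frac{a_\ell}2\Big),\qquad q_\ell=\frac{\kappa w_\ell a_\ell^2}\pi.
\end{equation}
Add $v_\ell y$ to $\Lambda$ and, with probability $q_\ell$, append $y$ to the cuts. If $u_\ell=0$, then $v_\ell=q_\ell=0$ and the state is left unchanged. The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$.

For the analysis, let
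\[
W_k:=\frac1\lambda,\qquad W_\ell:=h_\ell^\beta\quad(k<\ell\leq L),\qquad B:=\frac{4T\eta^2}{\pi\kappa}\sum_{\ell=k+1}^L\frac1{p_\ell}.
\]

\begin{theorem}[Convergence]\label{thm:convergence}
Let Assumptions \ref{as:convex} and \ref{as:var} hold, and let $n$ be the final number of cuts. Then $\E\sum_{i=1}^n\norm{z_i}^2\leq B$, and
\begin{equation}\label{eq:main}
\eta T\,\E\Big[\mu_L(\bar x)-\min_\X\mu_L\Big]+\frac{\E n}{160}\leq\frac\lambda2+T\nu+\frac d4\log\Big(1+\frac B{\lambda d}\Big)+C_0T\eta^2\sum_{\ell=k}^L\frac{W_\ell}{p_\ell},
\end{equation}
where $C_0$ depends only on $c_2,\beta,m$.
\end{theorem}
\begin{proof}
Let $x^\circ$ minimize $\mu_L$ on $\X$. A subscript $t$ refers to the state at the start of round $t$, and $\E_t$ denotes expectation given $x_t$ and the earlier rounds. We may suppose that each round generates the whole vector $(\zeta_0,\dots,\zeta_L)$, independently of the past and of the level drawn, and reveals only the part that is called. The quantities in \eqref{eq:damping} and \eqref{eq:update} are then defined for every level and are independent of the level drawn. We compare $P_t$ with
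\[
Q_t:=\Lambda_t(x^\circ)+\sum_i\rho(y_i(x^\circ)),
\]
where the sum runs over the cuts present at the start of round $t$. Note that $P_1=Q_1=0$.

\emph{Size of the cuts.} A cut of level $\ell$ has gradient $u_\ell/\sigma_\ell$, and $q_\ell\leq\eta_\ell^2\sigma_\ell^2/(\pi\kappa)$. Since $\E_t\norm{u_\ell}^2\leq4$, one round adds at most $\sum_{\ell>k}4p_\ell\eta_\ell^2/(\pi\kappa)=B/T$ to the expectation of $\sum_i\norm{z_i}^2$. This proves the first claim. The gradient of the term added to $\Lambda$ has norm at most $\eta_k\norm{s_k}$ or $\eta_\ell\norm{u_\ell}$. Hence
\begin{equation}\label{eq:linear}
\E\max_t\norm{\nabla\Lambda_t}\leq2T\eta(L+1).
\end{equation}
In particular, $P_t$ and $Q_t$ are integrable. Now $P_{T+1}\leq\Phi_{T+1}(x^\circ)$ and $\norm{x^\circ}\leq1$. The bound $\det A\leq(\operatorname{tr}A/d)^d$ and Jensen's inequality therefore give
\begin{equation}\label{eq:end}
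\E[P_{T+1}-Q_{T+1}]\leq\frac\lambda2+\frac d4\log\Big(1+\frac B{\lambda d}\Big).
\end{equation}

\emph{Increment of $P_t$.} We have $v_\ell\leq\kappa<1/12$ and $3v_\ell^2\leq3\kappa^2w_\ell a_\ell^2=3\pi\kappa q_\ell$. Since $\frac1{44}-3\pi\kappa>\frac1{80}$, Lemma \ref{lem:step} gives
\begin{equation}\label{eq:P}
\E_t[P_{t+1}-P_t]\geq-\nu-\frac{\eta^2}{2\lambda p_k}+\frac1{80}\sum_{\ell>k}p_\ell\,\E_tq_\ell.
\end{equation}

\emph{Increment of $Q_t$.} Put
\[
g_\ell=\ip{s_\ell}{x^\circ-x_t},\qquad G_\ell=f(x^\circ,\zeta_\ell)-f(x_t,\zeta_\ell).
\]
By convexity, $g_\ell\leq G_\ell$. Let $Y_\ell$ and $R_\ell$ be as in Lemma \ref{lem:telescope}. If level $k$ is drawn, the increment of $Q_t$ is $\eta_kg_k$. Suppose that level $\ell>k$ is drawn and $u_\ell\neq0$, and write $\hat y=y(x^\circ)=Y_\ell/\sigma_\ell$. Averaged over the decision to append the cut, the increment is
\begin{align*}
v_\ell\hat y+q_\ell\rho(\hat y)&\leq\kappa w_\ell a_\ell\Big[\Big(1-\frac{a_\ell}2\Big)\hat y+\frac{a_\ell}2|\hat y|\Big]
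=\kappa w_\ell a_\ell\big[(1-a_\ell)\hat y+a_\ell\hat y_+\big]\\
&\leq\eta_\ell w_\ell\big[(1-a_\ell)Y_\ell+a_\ell(Y_\ell)_+\big].
\end{align*}
In the last step, either $a_\ell<1$ and $\kappa a_\ell=\eta_\ell\sigma_\ell$, or $a_\ell=1$, the bracket is nonnegative and $\kappa\leq\eta_\ell\sigma_\ell$. If $u_\ell=0$, the increment and the final bound are both zero. Averaging over the level and applying Lemma \ref{lem:telescope}, we obtain
\[
\E_t[Q_{t+1}-Q_t]\leq\eta\big(\mu_L(x^\circ)-\mu_L(x_t)\big)+\sum_{\ell>k}\E_t[\eta w_\ell a_\ell R_\ell].
\]
By Young's inequality and $w_\ell\leq1$,
\[
\eta w_\ell a_\ell R_\ell\leq\frac{p_\ell q_\ell}{160}+\frac{40\pi}\kappa\,\frac{\eta^2R_\ell^2}{p_\ell}.
\]
The scenario is independent of $x_t$. Minkowski's inequality and Assumption \ref{as:var}, used at $x^\circ$ and at $x_t$, thus give $\E_tR_\ell^2\leq c_3h_\ell^\beta$ with $c_3=4c_2(1-m^{-\beta/2})^{-2}$. Consequently,
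\begin{equation}\label{eq:Q}
\E_t[Q_{t+1}-Q_t]\leq\eta\big(\mu_L(x^\circ)-\mu_L(x_t)\big)+\frac1{160}\sum_{\ell>k}p_\ell\,\E_tq_\ell+\frac{40\pi c_3}\kappa\,\eta^2\sum_{\ell>k}\frac{W_\ell}{p_\ell}.
\end{equation}

Subtract \eqref{eq:Q} from \eqref{eq:P}, sum over $t$ and take expectations. The quantity $\sum_{\ell>k}p_\ell\E_tq_\ell$ is the conditional probability of a cut in round $t$, so these terms contribute $\E n/160$. Now \eqref{eq:end} and the convexity of $\mu_L$ give \eqref{eq:main}, with $C_0=\max\{1/2,\,40\pi c_3/\kappa\}$.
\end{proof}

The last sum in \eqref{eq:main} is the usual multilevel variance, with the rate $\beta$ of the function values. The differences of subgradients enter only through $B$, inside a logarithm. To state the resulting cost, let $H:=d\log(\epsilon^{-1})$ and
\begin{equation}\label{eq:cost}
\mathcal C:=\epsilon^{-2}\min\{\epsilon^{-1/\alpha},K\},\qquad
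K:=\begin{cases}H^{1/\beta},&\beta>1,\\ H\log^2(\epsilon^{-1}),&\beta=1,\\ H\epsilon^{-(1-\beta)/\alpha},&\beta<1.\end{cases}
\end{equation}

\begin{theorem}[Computational Complexity]\label{thm:complexity}
Let Assumptions \ref{as:convex}--\ref{as:var} hold and let $\epsilon<1/e$. The parameters can be chosen so that
\[
\E[F(\bar x)]-\popt\leq\epsilon,
\]
the simulation cost is $\Oh(\mathcal C)$, and the expected number of cuts is $\Oh(H)$. The expected number of further operations is $\Oh\big(\mathcal C\,d^5\log^2(d/(\epsilon r_0))\big)$.
\end{theorem}
\begin{proof}
Let $L\geq0$ be the least integer with $c_1h_L^\alpha\leq\epsilon/4$, so that $1/h_L=\Oh(\epsilon^{-1/\alpha})$. Let $\lambda=H$. For a level $k\leq L$ and a constant $M\geq1$, both fixed below, put
\begin{gather*}
S=\sum_{\ell=k}^L\sqrt{W_\ell/h_\ell},\qquad U=\sum_{\ell=k}^L\sqrt{W_\ell h_\ell},\qquad p_\ell=\frac{\sqrt{W_\ell h_\ell}}U,\\
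T=\Big\lceil\frac{MHUS}{\epsilon^2}\Big\rceil,\qquad \eta=\sqrt{\frac H{TUS}},\qquad \nu=\frac1T.
\end{gather*}
Then $\sum_\ell W_\ell/p_\ell=US\geq W_k=1/H$. It follows that
\begin{equation}\label{eq:T}
\epsilon^{-2}\leq T\leq\frac{2MHUS}{\epsilon^2},\qquad \frac{\sqrt M\,H}\epsilon\leq\eta T\leq\frac{\sqrt{2M}\,H}\epsilon.
\end{equation}

\emph{Accuracy.} The last term of \eqref{eq:main} equals $C_0H$. Since $\sum_{\ell>k}1/p_\ell\leq h_L^{-\beta}US$, we have $B/\lambda\leq4h_L^{-\beta}/(\pi\kappa)$. The right-hand side of \eqref{eq:main} is therefore at most $C_1H$, where $C_1\geq1$ does not depend on $M$ or $k$. Both terms on the left are nonnegative. With $M=16C_1^2$, we get $\E n\leq160C_1H$ and $\E[\mu_L(\bar x)]-\min_\X\mu_L\leq\epsilon/4$. By Assumption \ref{as:bias},
\begin{equation}\label{eq:slack}
\E[F(\bar x)]-\popt\leq3\epsilon/4.
\end{equation}

\emph{Simulation cost.} This equals $T\sum_\ell p_\ell/h_\ell=TS/U\leq2M\epsilon^{-2}HS^2$, where
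\[
HS^2=\Big(h_k^{-1/2}+\sqrt H\sum_{\ell=k+1}^Lh_\ell^{(\beta-1)/2}\Big)^2.
\]
We choose $k$ to minimize this expression. Taking $k=L$ bounds it by $\Oh(\epsilon^{-1/\alpha})$. The bound $\Oh(K)$ is obtained in three cases.

\textbf{Case 1 ($\beta=1$):} Take $k=0$. The sum equals $L=\Oh(\log(\epsilon^{-1}))$.

\textbf{Case 2 ($\beta>1$):} Take $k=\min\{L,\lceil\beta^{-1}\log_mH\rceil\}$. Then $1/h_k\leq mH^{1/\beta}$. If $k=L$, the sum is empty. Otherwise $h_k\leq H^{-1/\beta}$, and $H$ times the square of the sum is $\Oh(Hh_k^{\beta-1})=\Oh(H^{1/\beta})$.

\textbf{Case 3 ($\beta<1$):} Take $k=0$. The square of the sum is $\Oh(h_L^{\beta-1})=\Oh(\epsilon^{-(1-\beta)/\alpha})$.

Thus the simulation cost is $\Oh(\mathcal C)$. Every call costs at least $1$, so $T=\Oh(\mathcal C)$ as well.

\emph{Arithmetic.} Let $\Gamma$ be as in Lemma \ref{lem:potential}(c). Any $x\in\X$ with $\Phi(x)\leq P+\nu^2/(2\Gamma)$ is a $\nu$-centre. Indeed, if $\ip{\nabla\Phi(x)}{x'-x}<-\nu$ for some $x'\in\X$, then moving to $x+(\nu/\Gamma)(x'-x)\in\X$ lowers $\Phi$ by more than $\nu^2/(2\Gamma)$, which is impossible. The function $\Phi$ and its gradient
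\[
\nabla\Phi(x)=\nabla\Lambda+\lambda x+\sum_i\Big(\arctan y_i(x)-\frac{y_i(x)\,z_i^\top A(x)^{-1}z_i}{2(1+y_i(x)^2)^2}\Big)z_i
\]
can be evaluated in $\Oh(d^2(n+d))$ operations. Put
\[
Z=2+r_0^{-1}+T+\lambda+\sum_{i=1}^n\norm{z_i}^2+\max_t\norm{\nabla\Lambda_t}.
\]
By Lemmas \ref{lem:ellipsoid} and \ref{lem:potential}(c), and because $n\leq T$, each centre is found in $\Oh(d^4(n+d)\log Z)$ operations. This also covers the $\Oh(d^2(n+d+L))$ operations needed for \eqref{eq:damping}.

By \eqref{eq:linear}, \eqref{eq:T} and the bound on $B$, we have $\E Z\leq(d/(\epsilon r_0))^{\Oh(1)}$. Let $Z_0=(T+d)\E Z$. From $\log Z\leq\log Z_0+Z/Z_0$ and $n\leq T$, we get
\[
\E[(n+d)\log Z]\leq(\E n+d)\log Z_0+1=\Oh\big(H\log(d/(\epsilon r_0))\big).
\]
Multiplying by $d^4T$ completes the proof.
\end{proof}

The argument uses only a one-sided inequality for the subgradients. It therefore applies when they are computed inexactly.

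\begin{corollary}\label{cor:inexact}
Theorem \ref{thm:complexity} remains true if calls return vectors $s_j=s_j(x,\zeta_j)$ that satisfy $\E\norm{s_j}^2\leq1$ and
\[
\ip{s_j}{x'-x}\leq f(x',\zeta_j)-f(x,\zeta_j)+\delta_j\qquad\text{for all }x'\in\X,
\]
where $\delta_j=\delta_j(x,\zeta_j)\geq0$, $\E\delta_j\leq c_1h_j^\alpha$ and $\E\delta_j^2\leq c_2h_j^\beta$ for every $x\in\X$.
\end{corollary}
\begin{proof}
Replace $G_j$ by $G_j+\delta_j$ in the proof of Theorem \ref{thm:convergence}. This enlarges $c_3$ by a constant factor and adds at most $\eta Tc_1h_L^\alpha\leq\eta T\epsilon/4$ to the right-hand side of \eqref{eq:main}. The bound \eqref{eq:slack} becomes $\epsilon$. By \eqref{eq:T}, the added term is $\Oh(H)$, so we still have $\E n=\Oh(H)$.
\end{proof}

For comparison, we record what can be done with unlimited computation. The proof is a routine use of Assouad's method \cite{tsybakov}.

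\begin{proposition}\label{prop:lower}
Let $\alpha\geq\beta/2$ and $\epsilon\leq1/32$. Suppose that a method achieves $\E[F(\hat x)]-\popt\leq\epsilon$ on every instance satisfying Assumptions \ref{as:convex}--\ref{as:var} with $c_1=c_2=1$. The method may know $f$ and see the sampled scenarios themselves. Then its simulation cost on some instance is at least a constant multiple of
\[
\epsilon^{-2}\min\{\epsilon^{-1/\alpha},d^{1/\beta}\}\quad\text{if }\beta\geq1,\qquad
\epsilon^{-2}\min\{\epsilon^{-1/\alpha},d\,\epsilon^{-(1-\beta)/\alpha}\}\quad\text{if }\beta<1.
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:B}.
\end{proof}

Hence the restrictions to polynomial time, to subgradients and to one point per scenario together cost at most a factor $\Oh(\log^3(\epsilon^{-1}))$ in simulation. In each regime, $\mathcal C$ is also of no larger order than the sampling cost given for the exact minimizer of \eqref{eq:mlsaa} in \cite[Theorem 4]{sinha}.

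\section{Root Mean Squared Error Analysis}\label{sec:rmse}
Besides a solution, MLMC-SAA provides estimators of $\popt$ and of the optimal gap. Both require the global minimum of $F_L$. We now give substitutes that can be computed in polynomial time. Throughout, $\widehat F(x)$ denotes the estimator of Lemma \ref{lem:giles}, built from fresh calls. Its cost is $\Oh(\mathcal C)$ in every regime.

\subsection{Optimal Value}
Let $\bar x^1,\bar x^2,\bar x^3$ be the outputs of three independent runs with the parameters of Theorem \ref{thm:complexity}, and define $\hat{\mathfrak p}:=\min_{i\leq3}\widehat F(\bar x^i)$.

\begin{theorem}\label{thm:rmse}
Under Assumptions \ref{as:convex}--\ref{as:var}, we have $\norm{\hat{\mathfrak p}-\popt}_2\leq4\epsilon$. The simulation cost and the arithmetic obey the bounds of Theorem \ref{thm:complexity}.
\end{theorem}
\begin{proof}
Let $\Delta=\min_iF(\bar x^i)-\popt\geq0$. Markov's inequality and independence give $\Prob(\Delta>t)\leq(\epsilon/t)^3$. Thus
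\[
\E\Delta^2\leq\int_0^\infty2t\min\{1,(\epsilon/t)^3\}\,dt=3\epsilon^2.
\]
Also $|\hat{\mathfrak p}-\popt|\leq\Delta+\max_i|\widehat F(\bar x^i)-F(\bar x^i)|$, and the last term has second moment at most $3\epsilon^2$. The RMSE is therefore at most $2\sqrt3\,\epsilon$.
\end{proof}

Further repetitions give a guarantee in probability, with no exponential moment condition.

\begin{corollary}\label{cor:prob}
For $\delta\in(0,1/2)$, a point $x\in\X$ with $F(x)\leq\popt+6\epsilon$ can be found with probability at least $1-\delta$, at $\Oh(\log^2(1/\delta))$ times the costs in Theorem \ref{thm:complexity}.
\end{corollary}
\begin{proof}
Make $J=\lceil\log_2(2/\delta)\rceil$ independent runs. By Markov's inequality, some output is $2\epsilon$-optimal with probability at least $1-\delta/2$. At each output, take the median of $\lceil8\log(2J/\delta)\rceil$ independent copies of $\widehat F$. Each copy is within $2\epsilon$ of its target with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $2\epsilon$ with probability at least $1-\delta/2$. Return the output with the smallest median.
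\end{proof}

\subsection{Optimal Gap Estimator}
For a given candidate $\hat x\in\X$, let $\mathfrak G(\hat x):=F(\hat x)-\popt$ and $\widehat{\mathfrak G}(\hat x):=(\widehat F(\hat x)-\hat{\mathfrak p})_+$.

\begin{corollary}
Under Assumptions \ref{as:convex}--\ref{as:var}, we have $\norm{\widehat{\mathfrak G}(\hat x)-\mathfrak G(\hat x)}_2\leq5\epsilon$, with the costs of Theorem \ref{thm:complexity}.
\end{corollary}
\begin{proof}
Since $\mathfrak G(\hat x)\geq0$, taking the positive part does not increase the error. Add the bounds of Lemma \ref{lem:giles} and Theorem \ref{thm:rmse}.
\end{proof}

\section{Illustration}\label{sec:illustration}
We work out the bounds in three settings. The first two are multivariate versions of the examples in \cite{sinha}. As in Section \ref{sec:prelim}, accuracy is measured in units of $L_f$ times the diameter of $\X$.

\subsection{Geometric Brownian Motion}
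Let $\zeta\in\R^{d-1}$ be a vector of losses, each a Lipschitz function of the terminal value of a geometric Brownian motion. By \cite{rockafellar}, minimizing the CVaR of a portfolio $b$ at level $\theta$ is problem \eqref{eq:problem} with $x=(t,b)$ and
\[
f(x,\zeta)=t+\frac1{1-\theta}\big(\ip b\zeta-t\big)_+ .
\]
Here $b$ ranges over the simplex and $t$ over an interval containing the relevant quantiles. The cost is convex in $x$ and Lipschitz in $\zeta$, so Assumptions \ref{as:bias} and \ref{as:var} follow from strong convergence of the scheme.

The Milstein scheme gives $\alpha=1$ and $\beta=2$. The simulation cost is then $\Oh(\epsilon^{-2}\sqrt{d\log(\epsilon^{-1})})$, against $\Oh(\epsilon^{-3})$ for the single-level subgradient method. The Euler--Maruyama scheme gives $\beta=1$ and cost $\Oh(d\epsilon^{-2}\log^3(\epsilon^{-1}))$. No density is assumed for the portfolio loss. This matters for options, whose payoffs have atoms.

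\subsection{Nested Simulation}\label{sec:nested}
Let $\varphi$ be convex and $1$-Lipschitz with $\varphi(0)=0$. Let $\Xi$ be a random matrix and $b$ a random vector, with $\E\norm\Xi_{\mathrm F}^2\leq1$ and $\E\norm b^2\leq1$. Consider the conditional stochastic program with objective
\[
F(x)=\E\big[\varphi\big(\E[\,\Xi x+b\mid Y]\big)\big].
\]
Let $\zeta_\ell$ be the average of the first $m^\ell$ conditionally independent copies of $(\Xi,b)$ given $Y$. The error of the inner average has second moment at most $4h_\ell$. The assumptions therefore hold with $\alpha=1/2$ and $\beta=1$.

The subgradients need not be coupled at all. Take $d=1$, $\varphi=|\cdot|$, $\Xi=1$, and $b$ standard normal and independent of $Y$. At $x=0$, consecutive subgradients are the signs of two centred normal variables with correlation $m^{-1/2}$. They differ with probability $\pi^{-1}\arccos(m^{-1/2})$ on every level.

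Theorem \ref{thm:complexity} nevertheless solves the problem in polynomial time with
\[
\Oh\big(\min\{d\,\epsilon^{-2}\log^3(\epsilon^{-1}),\ \epsilon^{-4}\}\big)
\]
inner samples. This improves on the bound $\Oh(\epsilon^{-4})$ of \cite{hu20b} whenever $d\log^3(\epsilon^{-1})=o(\epsilon^{-2})$.

\subsection{Inexact Recourse}
In a two-stage program, the cost often has the dual form $f(x,\zeta)=\max_{p\in\Pi(\zeta)}\mathcal L(x,p,\zeta)$, with $\mathcal L$ affine in $x$. Suppose that $\norm{\nabla_x\mathcal L}\leq1$ and that $\zeta$ is sampled exactly. Suppose also that finding a feasible $p$ within $\delta$ of the maximum takes $\Oh(1/\delta)$ iterations of an inner solver.

For such a $p$, the vector $\nabla_x\mathcal L(x,p,\zeta)$ satisfies the inequality of Corollary \ref{cor:inexact} with error $\delta$. Taking $\zeta_j=\zeta$ and $\delta_j=h_j$ gives $\alpha=1$ and $\beta=2$. The expected total number of inner iterations is then $\Oh(\epsilon^{-2}\sqrt{d\log(\epsilon^{-1})})$. Solving $\epsilon^{-2}$ subproblems to accuracy $\epsilon$ would take $\Oh(\epsilon^{-3})$. The dual solutions need not be unique, and need not converge as $\delta\to0$.

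\section{Discussion and Conclusion}
The multilevel sample average of a convex program can be exponentially hard to minimize, but the saving it promises can still be realized. Closeness of function values across levels is enough for a first-order method to attain the optimal simulation cost, up to logarithms, in polynomial time. If two convex functions have close values and different slopes at a point, then the maximum of their two tangent planes is nearly a lower bound for both. The method uses this kink as a cut, and the gain in the potential pays for not resolving the disagreement exactly.

The results are theoretical. We have not optimized the constants or the factor $d^5$ in the arithmetic, and we report no experiments. Newton steps started from the previous centre should be much cheaper than the ellipsoid method. Three questions remain open. First, Corollary \ref{cor:prob} pays for confidence multiplicatively, whereas the light-tailed bounds of \cite{sinha} add $\log(1/\delta)$ to $d\log(\epsilon^{-1})$. Second, our weights $w_\ell$ use all the coarser versions of a scenario, and we do not know whether pairs of consecutive levels suffice. Third, we use convexity of each sampled cost. It would be interesting to know whether computation remains almost free when only the expectations $\mu_\ell$ are convex.

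\appendix
\section{Appendix}\label{app:A}
\noindent\textbf{Algorithm 1: Multilevel Soft-Cut Method}

\medskip\noindent
\textbf{Input}: $k,L,T,\lambda,\eta,\nu,(p_\ell)$, chosen as in the proof of Theorem \ref{thm:complexity}.\\
\textit{Step 1}: Set $\Lambda=0$ and take an empty list of cuts. Repeat Steps 2--5 for $t=1,\dots,T$.\\
\textit{Step 2}: Compute $x_t\in\X$ with $\Phi(x_t)\leq\min_\X\Phi+\nu^2/(2\Gamma)$.\\
\textit{Step 3}: Draw $\ell$ with probability $p_\ell$. Obtain $s_k,\dots,s_\ell$ from one call of level $\ell$ at $x_t$.\\
\textit{Step 4}: If $\ell=k$, add $(\eta/p_k)\ip{s_k}{\cdot-x_t}$ to $\Lambda$.\\
\textit{Step 5}: If $\ell>k$ and $s_\ell\neq s_{\ell-1}$, compute $y,v_\ell,q_\ell$ from \eqref{eq:damping} and \eqref{eq:update}. Add $v_\ell y$ to $\Lambda$. With probability $q_\ell$, append $y$ to the cuts.\\
\textbf{Return}: $\bar x=\frac1T\sum_{t=1}^Tx_t$.

\section{Appendix}\label{app:B}
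In both proofs, $\X$ is the ball of radius $1/2$ centred at the origin.

\begin{proof}[Proof (Proposition \ref{prop:hard})]
We adapt a construction of Feldman \cite{feldman}. Let $\mathcal W$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps $\{\ip w\cdot>1/2\}$, $w\in\mathcal W$, cover the unit sphere, and each has normalized measure at most $e^{-d/8}$. Hence $|\mathcal W|\geq e^{d/8}$. For $\xi\in\{0,1\}^{\mathcal W}$, let
\[
f(x,\xi)=\sum_{w\in\mathcal W}\xi_w\big(\ip wx-\tfrac9{20}\big)_+ .
\]
The closed sets $\X_w=\{x\in\X:\ip wx\geq9/20\}$ are disjoint, since $\ip{w+w'}x\leq\sqrt3/2<9/10$ for $w\neq w'$. Thus $f(\cdot,\xi)$ is convex, $1$-Lipschitz and bounded by $1/20$ on $\X$. Its value and subdifferential at a point of $\X_w$ depend only on $\xi_w$, and they vanish at points of $\X$ outside these sets.

Let $\zeta_0$ be uniform on $\{0,1\}^{\mathcal W}$, and let $\zeta_\ell=\zeta=0$ for $\ell\geq1$. The assumptions hold, and
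\[
F_L(x)=\sum_{w\in\mathcal W}D_w\big(\ip wx-\tfrac9{20}\big)_+ .
\]
Here the $D_w$ are independent, and each is a mean of $N_0$ fair bits minus an independent mean of $N_1$ fair bits.

Let $t=\sqrt{d/(288N)}\leq1/4$, and suppose that $d\geq432$. A mean of $N$ fair bits is at least $1/2+t$ with probability at least $e^{-18Nt^2}$, provided that $t\leq1/4$ and $2Nt^2\geq3$ \cite{klein}. Both means in $D_w$ are symmetric about $1/2$, so $\Prob(D_w\leq-t)\geq\frac12e^{-d/16}$. Therefore $\min_\X F_L\leq-t/20$, except with probability at most $\exp(-e^{d/16}/2)$.

On the other hand, Hoeffding's inequality gives $\Prob(D_w\leq-t/2)\leq e^{-Nt^2/4}=e^{-d/1152}$. Count the output as one more query. Each query meets at most one set $\X_w$, and the bits of the sets not yet met are independent of everything seen so far. With at most $e^{d/2304}+1$ queries, the probability of meeting a set with $D_w\leq-t/2$ thus tends to zero. If no such set is met, then $F_L(\hat x)>-t/40$. The claim follows with $c=1/2304$.
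\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:lower})]
Fix a level $j\geq0$ with $h_j^\alpha\geq32\epsilon$, and put
\[
\delta=\tfrac12h_j^{\beta/2},\qquad d'=\min\{d,\lfloor h_j^{-\beta}\rfloor\},\qquad \vartheta=8\epsilon/\delta.
\]
Since $\alpha\geq\beta/2$, we have $\vartheta\leq1/2$. Let $v\in\{-1,1\}^{d'}$. Let $I$ be uniform on $\{1,\dots,d'\}$, let $b$ be a random sign with $\E[b\mid I]=\vartheta v_I$, and let $b'$ be an independent fair sign. Define
\[
f(x,(i,b))=|x_i-\delta b|,\qquad \zeta_\ell=(I,b')\ \text{ for }\ell<j,\qquad \zeta_\ell=\zeta=(I,b)\ \text{ for }\ell\geq j.
\]
Below level $j$, the bias is at most $\vartheta\delta=8\epsilon\leq h_\ell^\alpha$. We have $0\leq f\leq1$. Above level $0$, only level $j$ can have a nonzero increment, and it is at most $2\delta=h_j^{\beta/2}$ in absolute value. The assumptions therefore hold with $c_1=c_2=1$.

The point $(\delta v,0)$ lies in $\X$ and minimizes $F$ coordinate by coordinate. Hence
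\[
F(x)-\popt\geq\frac{8\epsilon}{d'}\,\#\{i\leq d':v_ix_i\leq0\}.
\]
Let $\Prob_v$ be the law of the run of the method, and let $v^i$ be $v$ with its $i$th sign reversed. The average of $\Prob_v(v_i\hat x_i\leq0)$ over $(v,i)$ is at most $1/8$. Thus the average total variation distance between $\Prob_v$ and $\Prob_{v^i}$ is at least $3/4$. By the inequalities of Pinsker and Jensen, the average Kullback--Leibler divergence is at least $9/8$.

Calls of level below $j$ carry no information about $v$. Let $\mathcal N$ be the number of other calls. We may assume that the simulation cost is finite, and the chain rule then gives
\[
\mathrm{KL}(\Prob_v\,\|\,\Prob_{v^i})\leq\frac{\E_v\mathcal N}{d'}\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\leq\frac{3\vartheta^2}{d'}\,\E_v\mathcal N.
\]
So $\E_v\mathcal N\geq3d'/(8\vartheta^2)$ for some $v$. For this $v$, the simulation cost is at least a constant multiple of
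\[
\epsilon^{-2}\,h_j^{-1}\min\{d\,h_j^\beta,1\}.
\]
If $\beta\geq1$, take the largest $j$ with $1/h_j\leq\min\{d^{1/\beta},(32\epsilon)^{-1/\alpha}\}$. If $\beta<1$, take the largest $j$ with $1/h_j\leq(32\epsilon)^{-1/\alpha}$. These choices give the two bounds.
\end{proof}
\end{document}
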